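# Invertible perfect simulation of rapidly mixing Markov point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coupling from the past represents a Gibbs point process as a local function of Poisson noise, but the noise cannot be recovered from the output. The time reversal and imputation steps of Fill's algorithm are used here to obtain a one-to-one representation. Consider a non-empty, isometry invariant, locally stable Gibbs process of finite range on $\mathbb R^d$. Assume that a block Gibbs sampler forgets its initial state exponentially fast, uniformly over all activities up to the given one. Then the process is the image of a homogeneous Poisson process under a deterministic, almost everywhere defined bijection which commutes with all isometries. The bijection and its inverse are both finitary, and both coding radii have exponential tails. The assumptions hold for Strauss and hard-core processes with $\beta(1-\gamma)|B_R|<e$. The result is an existence theorem and does not provide a practical sampler.

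Keywords: FILL'S ALGORITHM, EXACT SIMULATION, FINITARY ISOMORPHISM, GIBBS POINT PROCESS, POISSON PROCESS, STRAUSS PROCESS, HARD-CORE MODEL, TIME REVERSAL

## 1 Introduction

Coupling from the past (CFTP), due to Propp and Wilson (1996), can do more than sample a finite system. In a weakly dependent infinite system it finds the configuration in a bounded window after inspecting the driving noise in a bounded random neighbourhood. Such a representation is called a *finitary coding*. See van den Berg and Steif (1999) for lattice models, and Kendall and Møller (2000) and Ferrari *et al.* (2002) for the constructions used with point processes. These codings work in one direction only, as most of the noise is lost.

Fill's (1998) algorithm contains the means of going back. It runs a chain forwards, regards the path as a path of the time reversed chain, and imputes the random numbers which would have produced it; see also Fill *et al.* (2000). Møller and Schladitz (1999) extended the algorithm to repulsive lattice models, including the auto-Poisson approximation of the Strauss process. For repulsive point processes themselves they found no useful counterpart, because acceptance depended on the output of the forwards run.

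In this paper we build a forwards run for point processes which needs no rejection at all, and for which the imputation can be done locally in infinite volume. It shows that a Gibbs process can be a Poisson process in disguise. We assume that the model is non-empty, isometry invariant, locally stable and of finite range, and that it satisfies an exponential mixing condition at all activities up to the given one. Then a deterministic rule, commuting with isometries, turns a Poisson pattern into a Gibbs pattern, and a second such rule restores the original Poisson pattern. Neither rule uses extra randomness. Each finds its output in the unit ball from its input in a ball whose random radius has an exponential tail.

The closest earlier result is that of Soo and Wilkens (2019), who constructed isometry equivariant finitary isomorphisms between Poisson processes of different intensities. On the line, Spinka (2019) obtained finitary isomorphisms between renewal processes and the Poisson process. The general theory of Ornstein and Weiss (1987) yields measurable isomorphisms, but no locality. In statistics, the time change of Papangelou (1972) turns a point process on the line into a Poisson process. Its spatial substitutes, by Møller and Schoenberg (2010) and Møller and Berthelsen (2012), are randomized and not invertible. We know of no earlier finitary isomorphism between an interacting Gibbs process and a Poisson process for $d\ge2$, with or without a tail bound.

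The tail bound has no analogue for finite state spaces. Two finite-valued i.i.d. sequences of equal entropy are finitarily isomorphic (Keane and Smorodinsky, 1979), but both coding radii can have finite mean only if the two distributions agree up to relabelling (Schmidt, 1984).

Section 2 fixes the setting and states the theorem. In Section 3 we show how auxiliary random numbers can be stored in a point pattern. The forwards and backwards runs are constructed in Section 4, and Section 5 treats the imputation and completes the proof. In Section 6 the mixing condition is verified for repulsive and other models. Section 7 discusses limitations and open questions.

## 2 Invertible perfect simulation

Write $B(x,r)$ for the open ball in $\mathbb R^d$, $B_r=B(0,r)$, and $|V|$ for the volume of a set $V$. For a bounded function $F$, let $\|F\|=\sup|F|$ and $\operatorname{osc}F=\sup F-\inf F$. The letters $C$ and $c$ denote positive constants which may change from line to line.

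The model is specified by its conditional intensity $\lambda(x|\eta)$. This is a measurable function of a locally finite set $\eta\subset\mathbb R^d$ and a point $x\notin\eta$, with
$$\lambda(x|\eta)\,\lambda(y|\eta\cup\{x\})=\lambda(y|\eta)\,\lambda(x|\eta\cup\{y\}).$$
Throughout we assume:

**(A)** The function $\lambda$ is invariant under isometries, $0\le\lambda\le\beta<\infty$, and $\lambda(0|\emptyset)>0$. Moreover, $\lambda(x|\eta)$ depends only on the points of $\eta$ within a fixed distance $R$ of $x$.

For $\chi=\{x_1,\dots,x_n\}$ put $\lambda(\chi|\eta)=\prod_i\lambda(x_i|\eta\cup\{x_1,\dots,x_{i-1}\})$. For bounded $V$ and $t\in[0,1]$, let $\pi_{t,V}(\cdot|\eta)$ have density proportional to $t^{\#\chi}\lambda(\chi|\eta\setminus V)$ with respect to the unit rate Poisson process on $V$. A *Gibbs process for $t\lambda$* has these conditional distributions given the pattern outside $V$.

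A Gibbs process $X$ for $\lambda$ satisfies
$$E\sum_{x\in X}F(x,X\setminus\{x\})=E\int F(x,X)\lambda(x|X)\,dx\tag{1}$$
for measurable $F\ge0$ (Nguyen and Zessin, 1979). The corresponding identity for a Poisson process on a general space, with the intensity measure in place of $\lambda(x|X)\,dx$, is the Mecke formula. It characterizes that process (Last and Penrose, 2018, Theorem 4.1).

Given a block radius $\ell$, let $K_{t,z}$ be the Markov operator which resamples the pattern in $B(z,\ell)$ from $\pi_{t,B(z,\ell)}$. Then
$$L_{t,r}=\int_{B_r}(K_{t,z}-I)\,dz$$
generates a continuous time Gibbs sampler with block centres in $B_r$. Our mixing condition is:

**(M)** There are $\ell,C,c>0$ and $a\ge1$ such that
$$\operatorname{osc}\big(\exp(rL_{t,ar})F\big)\le Ce^{-cr}\operatorname{osc}F\tag{2}$$
for all $t\in[0,1]$, all $r\ge1$, and all bounded measurable $F$ depending only on the pattern in $B_r$.

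In particular, (M) holds if some coupling of the runs from all initial states coalesces on $B_r$ at time $r$ with probability at least $1-Ce^{-cr}$, uniformly in $t$.

On a large flat torus, the density proportional to $t^{\#\eta}\lambda(\eta|\emptyset)$ defines a finite Gibbs process. These processes, and all Gibbs processes for $t\lambda$ on $\mathbb R^d$, are invariant under the $K_{t,z}$. The function on the left of (2) depends only on the pattern in $B_{ar+\ell+R}$. Hence the expectations of $F$ under any two of them differ by at most $Ce^{-cr}\operatorname{osc}F$, once the tori are large enough. So the torus processes converge in total variation on every ball. By the finite range, the limit $\pi_t$ is Gibbs for $t\lambda$. It is the only such distribution, and is therefore isometry invariant.

We next define locality. A *field* is a random locally finite marked point pattern in $\mathbb R^d$ with isometry invariant distribution. The marks lie in a standard Borel space. They may contain geometric data, given relative to the marked point and transformed along with it. Fields on a common probability space are always taken to be jointly invariant, and a tuple of fields is regarded as one field.

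A random variable is *locally determined* by a field $Z$ if, for each $r\ge1$, there is an event $A_r$ such that

* $A_r$ is defined in terms of the restriction of $Z$ to $B_r$,
* $P(A_r)\ge1-Ce^{-cr}$,
* on $A_r$ the variable almost surely equals a measurable function of this restriction.

The least integer $r$ for which $A_r$ occurs is the *coding radius*. A user who inspects larger and larger balls knows when it has been reached.

A field $Y$ is a *local function* of $Z$ if its restriction to $B_1$ is locally determined by $Z$. By invariance and a union bound, $Z$ on $B_r$ then determines $Y$ on $B_{r/2}$ in the same sense. Thus a composition of local functions is local. We write $Y\cong Z$ if the two fields can be realized together so that each is a local function of the other. This is an equivalence relation on distributions.

**Theorem 1.** *Assume (A) and (M). Let $X\sim\pi_1$, and let $\Pi$ be a homogeneous Poisson process on $\mathbb R^d$ of any positive intensity. Then $X\cong\Pi$.*

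**Remark 1.** Thus $X=\Phi(\Pi)$ and $\Pi=\Psi(X)$, where both maps have coding radii with exponential tails. By joint invariance the maps commute almost surely with each isometry. After a change on null sets they commute with all isometries on invariant sets of full measure (Zimmer, 1984, Proposition B.5). They are then mutually inverse bijections between two such sets.

## 3 Storing random numbers in a point pattern

The runs of Section 4 consume auxiliary random numbers. These will be stored in the positions of selected points, each of which serves its Voronoi cell. For Poisson processes this device goes back to Holroyd *et al.* (2011) and Soo and Wilkens (2019).

A *carrier system* for $Z$ is a field of points marked with orthonormal frames. It must be a local function of $Z$, and $B_r$ must contain no carrier with probability at most $Ce^{-cr}$.

A field $W$ is *locally independent given $Z$* if two conditions hold. Given $Z$, the restrictions of $W$ to disjoint Borel sets are independent. The conditional distribution of $W$ on $B_1$ is locally determined by $Z$.

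**Proposition 1.** *Let $Z$ have a carrier system, and let $W$ be locally independent given $Z$. Suppose that almost surely no point of $W$ lies on the boundary of a Voronoi cell of the carriers. Given $(Z,W)$, let $U$ attach independent $\mathrm{Uniform}([0,1])$ marks to the carriers. Then $(Z,W,U)\cong(Z,U)$.*

PROOF: For a carrier $v$, take $U_v$ together with the restriction of $W$ to the cell of $v$, expressed in the frame of $v$. Encode this pair as a number $V_v\in[0,1]$ by a fixed Borel injection. Given $Z$, the $V_v$ are independent. Their conditional distribution functions $G_v$ are continuous, because $U_v$ has no atoms. Hence, given $Z$, the numbers $U'_v=G_v(V_v)$ are independent and uniform, and almost surely
$$V_v=G_v^-(U'_v),\qquad\text{where }G_v^-(u)=\min\{s:G_v(s)\ge u\}.$$
So $(Z,U')$ is distributed as $(Z,U)$, and it determines and is determined by $(Z,W,U)$. The use of frames makes the construction jointly invariant.

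It remains to check locality. Let $r\ge10$. Outside an event of probability $Ce^{-cr}$, the restriction of $Z$ to $B_r$ determines the carriers in $B_{r/2}$ and the conditional distribution of $W$ on $B_{r/2}$, and shows that each point of $B_{r/4}$ has a carrier within distance $r/20$. Since cells are convex, those which meet $B_1$ then lie in $B_{1+r/10}$. These cells and their functions $G_v$ are known. Both transformations can therefore be carried out on $B_1$. ∎

Let $Z^+$ denote $Z$ together with an independent unit rate Poisson process, whose points have independent uniform frames and independent $\mathrm{Uniform}([0,1])$ marks. Using these points as carriers in Proposition 1, we get
$$(Z,W)^+\cong Z^+\quad\text{whenever $W$ is locally independent given $Z$.}\tag{3}$$
A Gibbs process supplies its own carriers.

**Proposition 2.** *Under (A), every isometry invariant Gibbs process $X$ for $\lambda$ satisfies $X\cong X^+$. In particular, $\Pi\cong\Pi^+$.*

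PROOF: Choose non-zero points $q_0,\dots,q_{d+1}$ with centroid $0$ and distinct mutual distances, such that $q_0,\dots,q_d$ are affinely independent. Scale them so that the mutual distances exceed $R+2$, the norms exceed $R+5$, and the convex hull contains $B_3$.

Call a set $\Sigma=\{\sigma_0,\dots,\sigma_{d+1}\}$ a *shell* if each $|\sigma_i-\sigma_k|$ is within $\delta$ of $|q_i-q_k|$. For small $\delta$ the numbering is unique. Let $T_\Sigma$ be the isometry taking $q_0$ and the Gram–Schmidt frame of $(q_i-q_0)_{i=1}^d$ to $\sigma_0$ and the frame of $(\sigma_i-\sigma_0)_{i=1}^d$. Fix $\delta$ so small that always $|\sigma_i-T_\Sigma q_i|<1$. The *core* of $\Sigma$ is the ball $T_\Sigma B_1$, with centre $o=T_\Sigma0$.

Put $s=1+\max|q_i|$ and $\tau=s^2+s$. The shell shields its core:
$$\text{a point within distance $\tau$ of the core is within distance $\tau$ of $\Sigma$.}\tag{4}$$
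To see this, let $D=|y-o|$. If $D<s^2/2$, all of $\Sigma$ is within distance $\tau$ of $y$. Otherwise choose $\sigma\in\Sigma$ with $\langle\sigma-o,y-o\rangle\ge2D$. Then $|y-\sigma|^2\le D^2-4D+s^2\le(D-1)^2$, and $D-1$ is the distance from $y$ to the core.

Join the points of $X$ which are at most $\tau$ apart. A connected component is *special* if it consists of a shell and one *inner point* in its core. The inner point is unambiguous, as it is the point nearest to the centroid of the component. For each special component put a carrier at $o$, with the frame given by $T_\Sigma$. Let $Z$ consist of these carriers and of $X$ without its inner points.

By (4), moving an inner point within its core does not change $Z$. Also by (4), $x$ is an inner point of $X\cup\{x\}$ exactly when it lies in the core of a shell which is a component of $X$. In that case $\lambda(x|X)=\lambda(0|\emptyset)$. Hence (1) shows that each inner point is uniform on its core, given $Z$ and all other inner points. So, given $Z$, the inner points are independent and uniform. Express them in their frames and apply a fixed measure isomorphism from $B_1$ to $[0,1]$. This gives $X\cong(Z,U)$, with bounded coding radii.

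Consider a ball $V$ of radius $s+\tau+2$. The configurations which consist of one shell and its inner point, all within $s+1$ of the centre of $V$, have positive Poisson measure. Whatever the pattern outside $V$, they form a special component, and their conditional density is at least $e^{-\beta|V|}\lambda(0|\emptyset)^{d+3}$. Taking of the order of $r$ disjoint such balls in $B_r$, we see that the carriers form a carrier system.

Finally, let $W$ be the independent marked Poisson process in the definition of $X^+$. Proposition 1 gives $X\cong(Z,U)\cong(Z,W,U)\cong X^+$. ∎

## 4 A forwards run without rejection

From here until the end of Section 5 we assume (A) and (M).

Give the points of $X$ independent uniform *labels* in $[0,1]$. A natural backwards run lets $t$ decrease from $1$ to $0$ and deletes each point when $t$ reaches its label. A natural forwards run starts from the empty pattern and adds points at rate $\lambda(x|\eta)\,dx$. On a torus, the density of the forwards path with respect to the backwards one is proportional to
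$$\exp\Big(-\int_0^1\!\!\int\lambda(x|\eta_t)\,dx\,dt\Big).$$
This depends on the path, which is why a rejection step seems necessary. We shall add moves which cancel the dependence.

Correcting a path of distributions by a suitable flow is an idea of Moser (1965), used in simulation by Vaikuntanathan and Jarzynski (2008). Here the flow must meet an extra requirement: its rates must be known *exactly* from a bounded region.

**Expansion of the birth rate.** We fix $t$ and drop it from the notation. All functions below are jointly measurable in $t$ and the pattern, and all bounds are uniform in $t$. Put $r_j=(a+1)^j(R+\ell+1)$ and $\rho_t=\int\lambda(0|\eta)\,\pi_t(d\eta)$. Define
$$f_0=\lambda(0|\cdot)-\rho_t,\qquad f_{j+1}=\exp(r_jL_{ar_j})f_j,\qquad g_j=\int_0^{r_j}\exp(sL_{ar_j})f_j\,ds .$$
These functions are invariant under orthogonal transformations. By induction, $f_j$ depends only on the pattern in $B_{r_j}$, and $g_j$ only on the pattern in $B_{r_{j+1}}$.

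Each $f_j$ has mean zero under $\pi_t$ and oscillation at most $\beta$. So (2) gives $\|f_{j+1}\|\le C e^{-cr_j}$. Since $\|g_j\|\le r_j\|f_j\|$, there is an $\varepsilon>0$ with
$$\|f_j\|+\|g_j\|\le Ce^{-4\varepsilon r_j}.\tag{5}$$
Let $f_j^x$ and $g_j^x$ be the translates centred at $x$. As $f_j-f_{j+1}=-L_{ar_j}g_j$, we have
$$f_j^x-f_{j+1}^x=\int_{B(x,ar_j)}(I-K_z)g_j^x\,dz.\tag{6}$$

**Tokens.** Let $p_j=e^{-\varepsilon r_j}$. Let $\omega=(\omega_1,\omega_2,\dots)$ consist of independent homogeneous Poisson processes, where $\omega_j$ meets a given unit ball with probability $p_j$. The total intensity is finite. The points of $\omega_j$ are *tokens of level $j$*. A *state* is a pair $\zeta=(\eta,\omega)$ of a labelled pattern and a token configuration.

For $j\ge1$ put
$$\xi_j^y=p_j^{-1}\mathbb 1\{\omega_j\cap B(y,1)\ne\emptyset\},$$
and let $J_j^y$ be the operator which resamples $\omega_j$ in $B(y,1)$. Put also $\xi_0^y=1$ and $J_0^y=I$. Then $J_j^y\xi_j^y=1$ in all cases. From now on $K_z$ leaves the tokens alone and gives new points independent $\mathrm{Uniform}([0,t])$ labels.

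**Moves.** A *move* $\alpha$ consists of a resampling operator $K_\alpha$ and a bounded function $h_\alpha$ of the state. Its *location* is the centre of the ball which $K_\alpha$ resamples.

Let $\xi,\xi'$ be two of the variables above, with operators $J,J'$, belonging to different levels or to disjoint balls. For any function $\varphi$ of $\eta$,
$$(\xi-\xi')\varphi=(I-J)(\xi\xi'\varphi)+(I-J')(-\xi\xi'\varphi).\tag{7}$$
We call the two moves $(J,\xi\xi'\varphi)$ and $(J',-\xi\xi'\varphi)$ the *transfer of $\varphi$ from $\xi$ to $\xi'$*.

For $z\ne x$, let $n=\lfloor|z-x|/2\rfloor$. Let $y_0=x,y_1,\dots,y_n$ be the points on the segment from $x$ to $z$ with spacing $2$, so that $|y_n-z|<2$. The moves with *root* $x$ and *level* $j\ge0$ are:

(a) for each $z\in B(x,ar_j)$, the move $(K_z,\ \xi_j^{y_n}g_j^x)$;

(b) for each $z\in B(x,ar_j)$ and $0\le i<n$, the transfer of $(I-K_z)g_j^x$ from $\xi_j^{y_i}$ to $\xi_j^{y_{i+1}}$;

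(c) the transfer of $f_{j+1}^x$ from $\xi_j^x$ to $\xi_{j+1}^x$.

Moves are indexed by the data in this list, which do not involve $t$. Let $m_j^x$ be Lebesgue measure in $z$ and counting measure in the discrete indices, and put $m=\sum_j\int m_j^x\,dx$. The mass of $m_j^x$ is at most $Cr_j^{d+1}$.

By (7) and (6), the integral of $(I-K_\alpha)h_\alpha$ over the moves (a) and (b) is $\xi_j^x(f_j^x-f_{j+1}^x)$. The moves (c) contribute $(\xi_j^x-\xi_{j+1}^x)f_{j+1}^x$. Hence
$$\int(I-K_\alpha)h_\alpha\,m_j^x(d\alpha)=\xi_j^xf_j^x-\xi_{j+1}^xf_{j+1}^x.\tag{8}$$
By (5) we can fix numbers $b_j=Ce^{-2\varepsilon r_j}$ such that $2\|h_\alpha\|\le b_j$ for all moves of level $j$ and all $t$.

Every $h_\alpha$ contains a factor $\xi$ which $K_\alpha$ does not resample. This gives the property for which the tokens were introduced.

**(G)** Let $\alpha$ have level $j\ge1$ and location $y$. If $B(y,3)$ contains no token of level $j$ or $j+1$, then $h_\alpha$ vanishes both before and after the resampling $K_\alpha$.

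**The two runs.** A *move candidate* is a point of a Poisson process of pairs $(t,\alpha)$, $0<t<1$, with intensity $b_j\,dt\,m(d\alpha)$ at level $j$. A *birth candidate* is a point of a Poisson process with intensity $\beta\,dt\,dx$, and is counted as having level $0$.

Each candidate has independent *auxiliary marks*: a uniform frame and two uniform numbers $u,u'\in[0,1]$. A draw from $K_\alpha$ is produced from $u'$ by a fixed measurable rule, applied in the coordinates of the frame. The rule reads only the pattern within distance $\ell+R$ of the location. Placed at their locations, the candidates form a field. Those of level $j$ have spatial intensity
$$\iota_j\le Cr_j^{d+1}b_j\le Ce^{-\varepsilon r_j}.\tag{9}$$

**Algorithm 1** ***(forwards run).***

1. Generate tokens $\omega$ and an independent field $N$ of birth and move candidates.
2. Start in $(\emptyset,\omega)$ and let $t$ increase from $0$ to $1$. Denote the current state by $\zeta$ and its pattern by $\eta$.
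3. At a birth candidate $(t,x)$, add $x$ with label $t$ if $\beta u<\lambda(x|\eta)$.
4. At a move candidate $(t,\alpha)$ of level $j$, draw $\zeta'$ from $K_\alpha(\zeta,\cdot)$. Go to $\zeta'$ if $b_ju<h_\alpha(\zeta')-h_\alpha(\zeta)$.

**Algorithm 2** ***(backwards run).***

1. Give $X\sim\pi_1$ independent uniform labels, obtaining $\widehat X$. Independently generate tokens $\widetilde\omega$ and a field $\widetilde N$ of move candidates.
2. Start in $(\widehat X,\widetilde\omega)$ and let $t$ decrease from $1$ to $0$. Denote the current state by $\zeta$.
3. Delete each point when $t$ reaches its label.
4. At a move candidate $(t,\alpha)$ of level $j$, draw $\zeta'$ from $K_\alpha(\zeta,\cdot)$. Go to $\zeta'$ if $b_ju<h_\alpha(\zeta)-h_\alpha(\zeta')$.

The *record* of a run is the field made up of the following items.

* The states at $t=0$ and $t=1$.
* The births, with their times. The deletions in Algorithm 2 are recorded as births.
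* The accepted moves. Each is placed at its location and marked with $t$, $\alpha$, and the contents of the resampled ball at $t-$ and $t+$.

Auxiliary marks and rejected candidates are not recorded. Let $H$ and $\widetilde H$ be the records of Algorithms 1 and 2. With $w=\max(\ell,1)$, a record on $B_{r+w}$ determines the states on $B_r$ at all times.

**Proposition 3.** *Both runs are almost surely well defined. The record $H$ is a local function of $(\omega,N)$, and $\widetilde H$ is a local function of $(\widehat X,\widetilde\omega,\widetilde N)$.*

PROOF: We use the graphical method of Harris (1972). A candidate changes the state only within distance $w$ of its location. If it has level $j$, its effect depends only on the state within distance $2r_{j+1}+3$. Put $s_j=2r_{j+1}+3+w$.

A *chain* is a sequence of candidates $\theta_1,\dots,\theta_k$, of levels $j_1,\dots,j_k$, such that $\theta_1$ is located in $B_{1+w}$, and each $\theta_{i+1}$ precedes $\theta_i$ in the run and is located within $s_{j_i}$ of it. Its *length* is $\sum_is_{j_i}$. The times in a chain are ordered, so the multivariate Mecke formula gives
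$$E\sum_{\text{chains}}e^{c\cdot\text{length}}\le|B_{1+w}|\sum_{k\ge1}\frac1{k!}\Big(\sum_j\iota_j\,(1+|B_{s_j}|)\,e^{cs_j}\Big)^k .$$
By (9) this is finite for small $c$. Thus there are finitely many chains, and treating their members in order of time defines the run on $B_1$. The same applies to all other unit balls, and the definitions are consistent.

Let $A_r$ be the event that no chain is longer than $r-1-w$. By Markov's inequality, $P(A_r)\ge1-Ce^{-cr}$. If some chain is too long, its shortest initial segment which is too long has all its locations in $B_r$. So $A_r$ is defined by the candidates in $B_r$. On $A_r$, the record on $B_1$ is computed from the initial state and the candidates in $B_r$. ∎

**Proposition 4.** *The records $H$ and $\widetilde H$ have the same distribution. In particular, the final pattern of Algorithm 1 has distribution $\pi_1$.*

PROOF: We first compare path densities on a torus, in the manner of Crooks (1998), and then let the torus grow.

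Fix $n$ and let $\mathbb T$ be the torus of side $10s_n$. Let $M$ be the following finite measure on states. The labelled pattern has density $\lambda(\eta|\emptyset)$ with respect to $\sum_k\frac1{k!}\prod_{i=1}^kdx_i\,dt_i$ on $\mathbb T\times[0,1]$, and the tokens independently have their Poisson distribution. Let $M_t$ be the restriction of $M$ to states with all labels below $t$. At time $t$, each $K_\alpha$ resamples from a conditional distribution of $M_t$. Therefore $M_t(d\zeta)K_\alpha(\zeta,d\zeta')$ is symmetric.

Run both algorithms on $\mathbb T$, starting the second from $M$ normalized. Use only the moves of levels $j<n$, together with one *global move* of $m$-mass one. Its operator $K_*$ draws the entire state from $M_t$ normalized, and its function is
$$h_*=\int_{\mathbb T}\xi_n^xf_n^x\,dx .$$
Its candidates arrive at rate $b_*=C|\mathbb T|e^{-3\varepsilon r_n}$, with $C$ chosen by (5) so that $b_*\ge2\|h_*\|$. Sum (8) over $j<n$, integrate over $x$, and add $(I-K_*)h_*$. This yields
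$$\int(I-K_\alpha)h_\alpha\,m(d\alpha)=\int_{\mathbb T}\lambda(x|\eta)\,dx-k(t),\tag{10}$$
where $k(t)=\rho_t|\mathbb T|+K_*h_*$ does not depend on the state.

The forwards and backwards rates of the moves are
$$q_t(\zeta;d\alpha,d\zeta')=\big(h_\alpha(\zeta')-h_\alpha(\zeta)\big)^+K_\alpha(\zeta,d\zeta')\,m(d\alpha),$$
$$\widetilde q_t(\zeta';d\alpha,d\zeta)=\big(h_\alpha(\zeta')-h_\alpha(\zeta)\big)^+K_\alpha(\zeta',d\zeta)\,m(d\alpha).$$
By the symmetry noted above,
$$M_t(d\zeta)\,q_t(\zeta;d\alpha,d\zeta')\,dt=M_t(d\zeta')\,\widetilde q_t(\zeta';d\alpha,d\zeta)\,dt.\tag{11}$$
For births, let $\zeta'$ be $\zeta$ with the point $x$ added and labelled $t$. By the definition of $M$,
$$M_t(d\zeta)\,\lambda(x|\eta)\,dx\,dt=M(d\zeta')\quad\text{on non-empty patterns,}\tag{12}$$
where $(x,t)$ is recovered from $\zeta'$ as the point with the largest label.

Let $\Lambda_t(\zeta)$ be the total forwards rate of births and moves, and $\widetilde\Lambda_t(\zeta)$ the total backwards rate of moves. Both are bounded. By (10),
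$$\Lambda_t(\zeta)-\widetilde\Lambda_t(\zeta)=\int_{\mathbb T}\lambda(x|\eta)\,dx-\int(I-K_\alpha)h_\alpha(\zeta)\,m(d\alpha)=k(t).\tag{13}$$

Consider the paths with successive states $\zeta_0,\dots,\zeta_l$, jump times $t_1<\dots<t_l$, and a prescribed sequence of jump types (birth or move). Under Algorithm 1 their distribution is the product of three factors:

* the measure $M(d\zeta_0)$, restricted to the empty pattern;
* the $l$ forwards rate kernels;
* $\exp(-\int_0^1\Lambda_t\,dt)$, evaluated along the path.

Apply (11) or (12) to the jumps one after another, starting with the first. The product of the first two factors becomes $M(d\zeta_l)$ times one backwards factor for each jump, still restricted to ordered times and to an empty pattern in $\zeta_0$. For a move this factor is $\widetilde q_{t_i}\,dt_i$, with the constraint that all labels in $\zeta_i$ are below $t_i$. For a birth it is the deterministic deletion of the point with the largest label, at the time given by that label. These are exactly the transitions and constraints of Algorithm 2.

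So this product, multiplied by $\exp(-\int_0^1\widetilde\Lambda_t\,dt)$ and divided by the mass of $M$, is the distribution of the paths under Algorithm 2. By (13), the two path distributions differ by a constant factor, the same for all paths. Both are probability distributions, so they are equal.

Now fix $r$ and let $n\to\infty$. Since $b_*\to0$, with probability tending to one there is no global candidate. On $B_r$, the other candidates and the initial states converge in total variation to those on $\mathbb R^d$, by (9) and Section 2. On the event $A_r$ of Proposition 3, the record on $B_1$ is the same function of these data on $\mathbb T$ as on $\mathbb R^d$. The same holds for finitely many unit balls at once. Letting $r\to\infty$, we find that the torus records converge in total variation on bounded sets to $H$ and to $\widetilde H$, respectively. Hence the two limits have the same distribution. ∎

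## 5 Imputing the random numbers

As in Fill's algorithm, we now need the conditional distribution of the random numbers given the path.

**Proposition 5.** *The field $N$ is locally independent given $H$, and $\widetilde N$ is locally independent given $\widetilde H$.*

PROOF: The two cases are identical, so we treat the first. Let $\mu$ be the intensity measure of $N$, including auxiliary marks. Split $N$ into the accepted candidates $N_{\rm acc}$ and the rejected ones $N_{\rm rej}$. The record is a function of $(\omega,N_{\rm acc})$. Let $\mathcal R(H)$ be the set of potential candidates which would be rejected in the state that $H$ shows just before their time.

Adding a candidate $\theta$ to $N$ does not affect the run before the time of $\theta$. So $\theta$ is rejected exactly when $\theta\in\mathcal R(H)$, and then nothing else changes. By the Mecke formula,
$$E\sum_{\theta\in N_{\rm rej}}F(\theta,N_{\rm rej}\setminus\{\theta\},\omega,N_{\rm acc})=E\int_{\mathcal R(H)}F(\theta,N_{\rm rej},\omega,N_{\rm acc})\,\mu(d\theta).$$
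Hence, given $(\omega,N_{\rm acc})$, the rejected candidates form a Poisson process with intensity $\mu$ restricted to $\mathcal R(H)$.

The auxiliary marks of an added candidate influence the run only through its *outcome*, that is, whether it is accepted and what it writes. Apply the Mecke formula again, and condition the auxiliary marks under the integral on the outcome. This shows that, given $H$ and the marks of all other accepted candidates, the marks of an accepted candidate have their original distribution conditioned on producing the recorded outcome from the recorded state. That distribution depends only on $H$. So, given $H$, the marks of the accepted candidates are independent of each other and of $N_{\rm rej}$. The restrictions of $N$ to disjoint sets are therefore conditionally independent.

It remains to show that the conditional distribution on $B_1$ is locally determined. For $r\ge s_0+1$, call the level $j$ *high* if $s_j>r-1$. Level $0$ is not high. Let $A_r$ be the event that $B_4$ never contains a token of high level. This event is defined by $H$ on $B_5$.

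On $A_r$, property (G) shows that every potential candidate of high level located in $B_1$ belongs to $\mathcal R(H)$, whatever the rest of the record is. Every other candidate located in $B_1$ reads only the state in $B_{r-w}$, which is determined by $H$ on $B_r$. Thus, on $A_r$, the restriction of $H$ to $B_r$ determines both the intensity of the rejected candidates in $B_1$ and the mark distributions of the accepted ones.

A token of level $j$ in $B_4$ is either present initially or written by a candidate of level $j-1$ or $j$ located in $B_5$. By (9),
$$1-P(A_r)\le C\sum_{j\text{ high}}(p_j+\iota_{j-1}+\iota_j)\le Ce^{-cr}.\qquad∎$$

PROOF OF THEOREM 1: The labels, the tokens and the candidates in Algorithm 2 are locally independent given $X$. So Proposition 2 and (3) give
$$X\cong X^+\cong(\widehat X,\widetilde\omega,\widetilde N)^+.$$
A record contains the initial state of its run, and by Proposition 3 it is a local function of that state and the candidates. Combining this with Proposition 5 and (3), we obtain
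$$(\widehat X,\widetilde\omega,\widetilde N)^+\cong(\widetilde H,\widetilde N)^+\cong\widetilde H^+,\qquad(\omega,N)^+\cong(H,N)^+\cong H^+.$$
By Proposition 4, $\widetilde H^+$ and $H^+$ have the same distribution. Finally, $(\omega,N)$ and $\Pi$ are Poisson processes of finite spatial intensity, and so they are locally independent given the empty field. By (3) and Proposition 2,
$$(\omega,N)^+\cong\emptyset^+\cong\Pi^+\cong\Pi.\qquad∎$$

**Remark 2.** Propositions 3 and 4 would hold without tokens, using only the moves $(K_z,g_j^x)$. The rejection region at a location would then involve all levels, and with them the whole infinite pattern, so the imputation would not be finitary.

The weights $\xi_j$ cut the series off at a random level without changing its mean, as in the unbiased estimators of Rhee and Glynn (2015). Equality in mean is not enough for (13), and the transfers (b) and (c) remove the discrepancy exactly. Each half of a transfer changes one token variable while the other is held fixed. This is why the corrections also satisfy (G).

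## 6 Repulsive models and other examples

Condition (M) follows from strong spatial mixing, in the following form.

**(S)** There are $C,c>0$ with this property. Let $t\in[0,1]$, let $V$ be a ball, and let $\eta,\eta'$ agree outside a set $D$. Then for every Borel set $A\subseteq V$, the total variation distance between the restrictions of $\pi_{t,V}(\cdot|\eta)$ and $\pi_{t,V}(\cdot|\eta')$ to $A$ is at most $C|A|e^{-c\operatorname{dist}(A,D)}$.

**Proposition 6.** *Under (A), condition (S) implies (M).*

PROOF: This is a version of the block argument of Dobrushin and Shlosman (1985). Partition $\mathbb R^d$ into unit cubes centred at the points $i\in\mathbb Z^d$. Let $\delta_i(F)$ be the supremum of $|F(\eta)-F(\eta')|$ over patterns which agree outside cube $i$. We take $\ell$ large.

If cube $i$ lies in $B(z,\ell)$, then $\delta_i(K_zF)=0$. If it is further than $R$ from that ball, then $\delta_i(K_zF)\le\delta_i(F)$. The remaining $z$ form a set of volume at most $C_1\ell^{d-1}$. For these, (S) lets us couple the two resamplings so that they agree at distances above $(\log\ell)^2$ from cube $i$, except with probability $\epsilon_\ell=C|B_\ell|e^{-c(\log\ell)^2}$. Hence
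$$\delta_i(K_zF)\le\delta_i(F)+\sum_k\psi(i-k)\delta_k(F),$$
where
$$\psi(i)=\mathbb 1\{|i|\le(\log\ell)^2+\sqrt d\}+\epsilon_\ell\,\mathbb 1\{|i|\le3\ell\}.$$
The number $S=C_1\ell^{d-1}\sum_i\psi(i)$ is $O(\ell^{d-1}(\log\ell)^{2d})$. Fix $\ell$ so large that $S+1\le|B_{\ell/2}|$.

On the finitely many cubes which meet $B_{ar+\ell+R}$, define the matrix
$$Q(i,k)=C_1\ell^{d-1}\psi(i-k)-|B_{\ell/2}|\,\mathbb 1\{i=k,\ |i|\le ar-\ell\}.$$
For small $h$, the operator $I+hL_{ar}$ is a mixture of $I$ and the $K_z$. So $\delta((I+hL_{ar})F)\le(I+hQ)\delta(F)$ componentwise. Iterating and letting $h\to0$, we get
$$\delta(\exp(sL_{ar})F)\le e^{sQ}\delta(F).$$

Put $\kappa=Se^{3\ell}+S+1$ and
$$v_k(s)=e^{-s}+\exp(\kappa s+|k|-ar+\ell).$$
Then $v_k(0)\ge1$ and $\sum_iv_i(s)Q(i,k)\le v_k'(s)$. For $|k|\le ar-\ell$ this follows from the choice of $\ell$. For the other $k$ it holds because the second term of $v_k$ is at least $1$. The off-diagonal entries of $Q$ are non-negative, so $\sum_ie^{sQ}(i,k)\le v_k(s)$.

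Take $a=\kappa+2$. If $F$ depends only on the pattern in $B_r$, then
$$\operatorname{osc}\big(\exp(rL_{ar})F\big)\le\sum_kv_k(r)\delta_k(F)\le Cr^de^{-r}\operatorname{osc}F,$$
uniformly in $t$. This gives (2). ∎

**Proposition 7.** *Assume (A). Condition (S), and hence $X\cong\Pi$, holds in each of the following cases.*

*(i) $\beta|B_R|<1$.*

*(ii) $\lambda(x|\eta)=\beta\prod_{y\in\eta}\phi(|x-y|)$, where $0\le\phi\le1$, $\phi=1$ on $(R,\infty)$, and $\beta\int(1-\phi(|x|))\,dx<e$.*

PROOF: For (i) we use the construction of Kendall and Møller (2000) and Ferrari *et al.* (2002). Take a stationary birth-and-death process on $V$, with birth rate $\beta$ and unit mean exponential lifetimes. Retain a birth at $x$ with probability $t\lambda(x|\chi\cup(\eta\setminus V))/\beta$, where $\chi$ is the current retained pattern. The retained pattern at time $0$ has distribution $\pi_{t,V}(\cdot|\eta)$.

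Use the same random numbers for $\eta$ and $\eta'$. A disagreement in $A$ requires points $x_1,\dots,x_k$ of the dominating process, with $kR\ge\operatorname{dist}(A,D)$, such that $x_1\in A$ is alive at time $0$, and each $x_{i+1}$ is alive at the birth of $x_i$ and within distance $R$ of it. The expected number of such sequences with $k$ terms is $\beta|A|(\beta|B_R|)^{k-1}$. This gives (S).

For (ii) we use the main theorem of Michelen and Perkins (2022). It concerns two finite Gibbs processes with this pair interaction and with activity functions bounded by $\beta$. Under the condition in (ii), and indeed under a somewhat weaker one, it bounds their total variation distance on $A$ by $C|A|e^{-c\operatorname{dist}(A,D')}$, where $D'$ is the set on which the activity functions differ. The distribution $\pi_{t,V}(\cdot|\eta)$ has activity function $t\lambda(x|\eta\setminus V)\mathbb 1_V(x)$. The functions for $\eta$ and $\eta'$ differ only within distance $R$ of $D$, so (S) follows. ∎

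**Remark 3.** Case (i) needs neither pairwise interaction nor monotonicity, so it includes attractive and repulsive area-interaction processes. For the Strauss process, where $\phi=\gamma\in[0,1]$ on $[0,R]$, case (ii) reads $\beta(1-\gamma)|B_R|<e$. The hard-core process is the case $\gamma=0$. The planar example of Møller and Schladitz (1999), with $\beta=100$, $\gamma=0.5$ and $R=0.05$, has $\beta|B_R|=\pi/4$ and is covered by both cases.

## 7 Discussion

By Theorem 1, any two Gibbs processes on $\mathbb R^d$ which satisfy (A) and (M) can be turned into each other by an invertible rule with exponential coding tails. Neither the intensity, nor the presence of a hard core, nor the sign of the interaction is an obstacle.

Some mixing assumption is necessary. If $X$ is a local function of $\Pi$, then the covariance of bounded functions of $X$ on two unit balls with centres $2r$ apart is at most a constant times the probability that the coding radius exceeds $r$. So correlations must decay exponentially, and the tail of the coding radius cannot decay faster than they do. We have not shown that (M) itself is necessary. In particular, the proof passes through all smaller activities, and we do not know whether (2) for $t=1$ alone is enough.

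The maps are not intended for computation. They use the numbers $\rho_t$ as known constants, and they store whole patterns in single real numbers. Algorithm 1 is therefore not the practical rejection sampler which Møller and Schladitz were looking for.

Finally, the finite range is used in (6) and in the construction of carriers. Euclidean geometry is used in the torus approximation and in the polynomial volume bounds. Interactions of infinite range, and processes on hyperbolic space, are not covered.
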